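# The dimension exponent of Metropolized Hamiltonian Monte Carlo is one third

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case dimension exponent of Metropolized Hamiltonian Monte Carlo (HMC) in its standard form: the leapfrog integrator, with one fixed step-size and one fixed number of steps. Suppose that the target on $\mathbb R^d$ is log-smooth and satisfies a Poincaré inequality, with condition number $\kappa$. For every $\gamma>0$, we show that HMC mixes to high accuracy from a warm start in $\widetilde O(\kappa d^{1/3+\gamma})$ gradient evaluations. No bound on third derivatives is needed. HMC is therefore polynomially faster than the Metropolis-adjusted Langevin algorithm, whose worst-case cost is of order $\kappa d^{1/2}$, under identical assumptions. We also prove a lower bound $\widetilde\Omega(\kappa d^{1/3})$ for every choice of the two parameters. It holds even for strongly log-concave targets whose Hessian is Lipschitz in operator norm. The upper bound rests on a dimension-free averaging estimate, which shows that the energy errors of successive leapfrog steps cancel like independent variables although the trajectory is deterministic.

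## 1. Introduction

Hamiltonian Monte Carlo takes many gradient steps before each accept-reject decision. With a single step it reduces to the Metropolis-adjusted Langevin algorithm (MALA). A basic question is how much the additional steps gain.

Chen, Dwivedi, Wainwright and Yu (2020) bounded the cost of HMC from a warm start by $\widetilde O(\kappa d^{11/12})$ gradient evaluations. They considered well-conditioned strongly log-concave targets whose Hessian is Lipschitz in operator norm, and asked whether their bounds are tight under these assumptions. We show that the correct exponent of $d$ is $1/3$, with or without the condition on the Hessian.

### 1.1 Past work on HMC

For smooth product targets the cost scales as $d^{1/4}$ (Beskos et al., 2013). Chen, Gatmiry and Jiang (2023) proved a mixing bound of this order when the Hessian is Lipschitz in *Frobenius* norm, and Zhang, Altschuler and Chewi (2026) supplied matching warm starts. Under the operator-norm condition, the bound of Chen, Gatmiry and Jiang becomes $\kappa d^{7/12}$.

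This is worse than the rate $\kappa d^{1/2}$ of MALA, which requires no third derivatives and is sharp (Chewi et al., 2021; Wu, Schmidler and Chen, 2022). Thus, for general smooth targets, the best available guarantee for HMC has been the one with a single leapfrog step. Bou-Rabee (2026) and Oberdörster (2026) improve the dependence on $\kappa$ through random durations or persistent momentum, again under Hessian-Lipschitz conditions.

### 1.2 Past work on sampling without third derivatives

The exponent $1/3$ is known for unadjusted methods with *randomized* integrators (Shen and Lee, 2019; Bou-Rabee and Marsden, 2025). There, fresh randomness at each step makes the local errors cancel. The leapfrog integrator has no such randomness.

Other algorithms achieve smaller exponents. F. Chen, Chewi, Lu and Zhang (2026a,b) obtain $d^{1/4}$ and $d^{1/5}$ at high accuracy. OpenAI (2026) obtains $d^{o(1)}$ queries at constant accuracy, with unrestricted computation between queries. Our results concern the complexity of HMC itself, and do not improve on those oracle bounds.

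### 1.3 Our contributions

Theorem 1 gives the upper bound and Theorem 3 the lower bound. Table 1 compares them with earlier results for the same algorithm.

| Result | Lipschitz condition on the Hessian | Gradient evaluations |
|---|---|---|
| Chen et al. (2020) | operator norm | $\kappa d^{11/12}$ |
| Chen, Gatmiry and Jiang (2023) | operator norm | $\kappa d^{7/12}$ |
| Chen, Gatmiry and Jiang (2023) | Frobenius norm | $\kappa d^{1/4}$ |
| One step (Wu et al., 2022) | none | $\kappa d^{1/2}$, sharp |
| **Theorem 1** | **none** | $\kappa d^{1/3+\gamma}$ for any $\gamma>0$ |
| **Theorem 3** | operator norm | at least $\kappa d^{1/3}$ |

*Table 1. Cost of leapfrog HMC from a warm start on smooth strongly log-concave targets, omitting logarithms.*

Two new estimates give the upper bound.

- **Energy error (Lemma 4).** One leapfrog step of size $\eta$ changes the energy by about $\eta^2\sqrt d$. Adding $1/\eta$ such errors by the triangle inequality forces $\eta\lesssim d^{-1/2}$. We prove square-root cancellation, which permits $\eta\approx d^{-1/3}$.
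- **Mixing without overlap (Lemma 5).** The usual conductance argument compares proposals from nearby points in total variation, and this comparison uses third derivatives. We replace it with a gradient inequality.

**Organization:** Section 2 describes the algorithm and Section 3 states the results. Section 4 proves the upper bound, and Section 5 discusses what remains open. The appendices contain the proofs of auxiliary lemmas and of the lower bound.

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Constants $c,C>0$ may change from line to line.

## 2. Background and problem set-up

### 2.1 Markov chain basics

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$. A distribution $\mu_0$ is *$\beta$-warm* if $\mu_0\le\beta\pi$. With $\mu_k$ the law of the chain after $k$ iterations, the mixing times are
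$$\tau_2(\epsilon;\mu_0)=\min\{k:\|d\mu_k/d\pi-1\|_{L^2(\pi)}\le\epsilon\},\qquad \tau_{\rm TV}(\epsilon;\mu_0)=\min\{k:d_{\rm TV}(\mu_k,\pi)\le\epsilon\}.$$
They satisfy $\tau_{\rm TV}\le\tau_2$.

### 2.2 HMC sampling

For $z=(x,p)$, let $H(z)=f(x)+|p|^2/2$ and $\bar\pi\propto e^{-H}$. The leapfrog map $\Phi(x,p)=(x',p')$ is
$$x'=x+\eta p-\tfrac{\eta^2}2\nabla f(x),\qquad p'=p-\tfrac\eta2\big(\nabla f(x)+\nabla f(x')\big).$$
It preserves volume, and the flip $p\mapsto-p$ conjugates it to its inverse. Put
$$z_k=(x_k,p_k)=\Phi^k(z_0),\qquad \Delta_k=H(z_k)-H(z_0).$$

From the state $x_0$, HMC draws $p_0\sim N(0,I)$ and moves to $x_K$ with probability $\alpha=\min\{1,e^{-\Delta_K}\}$. We denote the $\frac12$-lazy version by HMC-$(K,\eta)$. It is reversible, with Dirichlet form
$$\mathcal E(g)=\tfrac14\,\mathbb E_{\bar\pi}\big[\alpha\,(g(x_K)-g(x_0))^2\big].$$

## 3. Main results

### 3.1 Assumptions on the target distribution

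Let $0<m\le L$ and $\kappa=L/m$.

**(A)** The function $f$ is $C^2$ with $\|\nabla^2f\|_{\rm op}\le L$, and $\operatorname{Var}_\pi g\le m^{-1}\mathbb E_\pi|\nabla g|^2$ for all Lipschitz $g$.

**(B)** We have $mI\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $L^{3/2}$-Lipschitz in operator norm.

Assumption (B) is the strongly log-concave setting of Chen et al. (2020). It implies (A), which does not require convexity.

### 3.2 Mixing time bounds for HMC

**Theorem 1.** *Let $\gamma=1/N$ for an integer $N\ge6$. There are constants $C_\gamma,C_\gamma'$ with the following property. Suppose that (A) holds, that $\mu_0$ is $\beta$-warm, and that $\epsilon\in(0,1)$. Put $\ell=\log(3\kappa d\beta/\epsilon)$ and choose*
$$\eta\sqrt L=\min\big\{d^{-1/(3-2\gamma)},\,(C_\gamma\ell)^{-C_\gamma}\big\},\qquad K=\big\lfloor(\eta\sqrt L)^{2\gamma-1}\big\rfloor .$$
*Then HMC-$(K,\eta)$ satisfies*
$$K\cdot\tau_2(\epsilon;\mu_0)\le C_\gamma'\,\kappa\,d^{1/3+\gamma}\,\ell^{C_\gamma'}.$$

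See Section 4.2 for the proof. A log-concave distribution with covariance at most $I$ has Poincaré constant $O(\log 2d)$ (Klartag, 2023). This gives the following consequence.

**Corollary 2.** *For an $L$-log-smooth, log-concave target with covariance at most $I$, HMC mixes from a warm start in $\widetilde O(Ld^{1/3+\gamma})$ gradient evaluations.*

The corresponding exponent in Chen et al. (2020) is $4/3$, under additional assumptions.

### 3.3 A matching lower bound

**Theorem 3.** *There are universal constants $c,C$ such that the following holds whenever $\kappa\ge512$ and $d\ge C\log(\kappa d)$. For every $K\ge1$ and $\eta>0$, there are a target satisfying (B) and a $2$-warm start $\mu_0$ for which HMC-$(K,\eta)$ has*
$$K\cdot\tau_{\rm TV}(1/4;\mu_0)\ge c\,\frac{\kappa\,d^{1/3}}{\log(\kappa d)}.$$

See Appendix C for the proof. Up to logarithms, the minimax cost of HMC from a warm start is therefore $\kappa d^{1/3+o(1)}$ under either assumption. In particular, the Frobenius norm in the $d^{1/4}$ theorem cannot be replaced by the operator norm.

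## 4. Proofs

We rescale so that $L=1$, and put $\rho(z)=1+|p|+|\nabla f(x)|$. Over a bounded time, $\rho$ changes by at most a constant factor along both the leapfrog and the exact dynamics.

We use a known sub-Gaussian bound on the gradient (see Negrea, 2022). Integrating $e^{-f(x)+\langle v,\nabla f(x)\rangle}\le e^{-f(x-v)+|v|^2/2}$ over $x$, and averaging over $v\sim N(0,I/2)$, gives
$$\mathbb E_\pi e^{|\nabla f|^2/4}\le2^{d/2}. \tag{1}$$
The same bound holds for $p$, so $\|\rho\|_q\le C\sqrt{d+q}$.

### 4.1 Energy error and variance bounds for HMC

**Lemma 4.** *Let $\gamma=1/N$ with $N\ge6$, and suppose that $\|\nabla^2f\|_{\rm op}\le1$. If $\eta\le d^{-1/(3-2\gamma)}$ and $K\eta\le\eta^{2\gamma}$, then*
$$\bar\pi\big(|\Delta_K|>\eta^\gamma\big)\le C\exp(-\eta^{-c}),$$
*where $c$ and $C$ depend only on $\gamma$.*

See Section 4.3 for the proof.

**Lemma 5.** *Assume (A), and let $T=K\eta$ be smaller than a suitable universal constant. Let $n$ be an integer with $\tau:=4^{-n}\le\eta$. Suppose that the event*
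$$\mathcal G=\big\{|\Delta_K|\le1/(16n),\ \ \rho(z_0)\le\eta^{-2},\ \ \rho(z_K)\le\eta^{-2}\big\}$$
*has $\bar\pi(\mathcal G^c)\le\tau^{12}$. Then every bounded function $g$ satisfies*
$$\operatorname{Var}_\pi g\le C\kappa T^{-2}\big(n^2\mathcal E(g)+\tau^2\|g\|_\infty^2\big).$$

See Appendix B for the proof.

### 4.2 Proof of Theorem 1

Let $n$ be the least integer with $\tau=4^{-n}\le c\eta\epsilon/(\beta\sqrt\kappa)$, so that $n\le C(\ell+\log(1/\eta))$. We have $d\le\eta^{-3}$ and $\eta\le(C_\gamma\ell)^{-C_\gamma}$. For $C_\gamma$ large, Lemma 4 and (1) therefore give the hypotheses of Lemma 5.

The densities $g_k=d\mu_k/d\pi$ are bounded by $\beta$. Laziness and reversibility give $\operatorname{Var}g_{k+1}\le\operatorname{Var}g_k-\mathcal E(g_k)$. By Lemma 5,
$$\operatorname{Var}g_k\le\beta\exp\Big(-\frac{kT^2}{C\kappa n^2}\Big)+C\kappa T^{-2}\tau^2\beta^2 .$$
The last term is at most $\epsilon^2/2$. Since $T\ge\eta^{2\gamma}/2$, we obtain
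$$K\tau_2(\epsilon;\mu_0)\le\frac{C\kappa n^2\ell}{T\eta}\le C\kappa n^2\ell\,\eta^{-1-2\gamma}.$$
The theorem follows because $(1+2\gamma)/(3-2\gamma)\le1/3+\gamma$ for $\gamma\le1/6$. ∎

### 4.3 Proof of Lemma 4

The proof is an induction on the length of the trajectory. Each stage has three parts.

1. We bound sums of general observables along the trajectory in mean square. This is a dimension-free analogue of velocity averaging (Golse et al., 1988).
2. For one family of vector-valued observables, we upgrade this to a tail bound.
3. We deduce a tail bound for the energy by integration by parts, in the manner of Stein's method (compare Chatterjee, 2007).

The idea of propagating approximate stationarity inductively is due to Chen, Gatmiry and Jiang (2023).

#### 4.3.1 Conventions

Our hypotheses give $\eta^{3/2}\sqrt d\le\eta^\gamma$, and hence $d\le\eta^{-3}$. We may assume that $\eta$ is sufficiently small.

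First replace $f$ by its convolution with $N(0,\eta^{20}I)$. This changes $f$ by at most $\eta^{20}d$, changes $\nabla f$ by at most $\eta^{10}\sqrt d$, and changes $\Delta_K$ by $O(\eta^8\rho)$. It thus suffices to prove the lemma, with threshold $\eta^\gamma/2$, when $f$ is smooth and $|\nabla^kf|\le C_k\eta^{-C_k}$ for every $k\ge2$.

All statements below concern families of objects indexed by $f,d,\eta$ and auxiliary parameters. Constants are uniform over these families. They depend only on $\gamma$, on the exponent $\iota$ below, and on the constants in the hypotheses.

- A quantity is *negligible* if it is at most $C\exp(-\eta^{-c})$.
- A function $Y$ of $z_0$ is *moderate* if $|Y|\le C(\rho(z_0)/\eta)^C$.

Every variable estimated below is moderate, and every deterministic bound $b$ is at least $\eta^C$. By (1), a moderate variable has negligible expectation on an event of negligible probability. Unless stated otherwise, $z_0\sim\bar\pi$.

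**Strong domination.** Adapting the notation of Erdős, Knowles and Yau (2013), write $Y\prec b$ if $\mathbb P(|Y|>\eta^{-\iota}b)$ is negligible for each $\iota>0$. We write $O_\prec(b)$ for such a variable.

By (1) and Markov's inequality, an equivalent condition is that for each $\iota$ there is $c>0$ with
$$\|Y\|_q\le\eta^{-\iota}b\quad\text{for }2\le q\le\eta^{-c}.$$
Hence these bounds can be multiplied and integrated, and summed or maximized over $\eta^{-C}$ terms. They absorb constants and powers of $\log(1/\eta)$. They are also preserved by operators whose $L^q$ norms grow polynomially in $q$.

**Mean-square domination.** Write $Y\prec_2b$ if
$$\mathbb E\big[h|Y|^2\big]\le\eta^{-\iota}b^2\,\mathbb E\big[h+|\nabla h|\big]+\text{negligible}$$
for each $\iota>0$ and each locally Lipschitz $h:\mathbb R^{2d}\to[0,1]$ with moderate gradient. This relation follows from $Y\prec b$, and it obeys the triangle inequality. Moreover, $Y\prec_2b$ and $Y'\prec b'$ imply $|Y||Y'|\prec_2bb'$.

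**Operators.** Let $\varphi_t$ be the exact Hamiltonian flow, which preserves $\bar\pi$. The adjoints of the two gradients in $L^2(\bar\pi)$ are
$$\nabla_x^*W=\langle\nabla f,W\rangle-\operatorname{div}_xW,\qquad\nabla_p^*W=\langle p,W\rangle-\operatorname{div}_pW.$$
The generator of $\varphi_t$ is
$$A=\langle p,\nabla_x\rangle-\langle\nabla f,\nabla_p\rangle=\nabla_p^*\nabla_x-\nabla_x^*\nabla_p. \tag{2}$$
Let $P_s=e^{s\mathcal L}$ be the Langevin semigroup, where $\mathcal L=-\nabla_x^*\nabla_x$. It acts on the variable $x$ only, and componentwise.

A function $u(x,p)$ is *regular* if it is smooth, is a polynomial of bounded degree in $p$, and is moderate together with each of its derivatives. Its values may lie in a Euclidean space of any finite dimension.

**Filters.** A *filter* is a signed measure $\nu$ on $[0,N+1]$ with total variation at most $C$. It has *order $i$* if it annihilates all polynomials of degree less than $i$. Define
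$$u^\nu(z)=\int u(\varphi_{\eta t}z)\,\nu(dt),\qquad S_n(u,\nu)=\sum_{k=0}^{n-1}u^\nu(z_k).$$
If $\nu$ has order $i+1$, then $\nu^\flat(dt)=-\nu([0,t])\,dt$ is a filter of order $i$, and
$$u^\nu=\eta\,(Au)^{\nu^\flat}. \tag{3}$$

#### 4.3.2 Properties of the HMC proposal

The next four lemmas are proved in Appendix A.

**Lemma 6.** *The operators $\nabla_x,\nabla_p,\nabla_x^*,\nabla_p^*$ and $P_s$, for $s\in(0,1]$, preserve regularity. If $u$ is regular and $u\prec b$, then:*

*(a) each of $\nabla_pu$, $\nabla_p^*u$ and $P_su$ is $O_\prec(b)$;*

*(b) $\nabla_xP_su$ and $P_sAu$ are $O_\prec(b/\sqrt s)$, and $\mathcal LP_su\prec b/s$;*

*(c) if also $\nabla_xu\prec b$, then $Au\prec b$.*

We decompose the derivative of $f$ along the flow into spatial scales. Define
$$a=\langle p,\nabla f(x)\rangle,\qquad Y_t=\nabla_xP_ta,\qquad a_s=P_sa-P_{2s}a.$$
These functions satisfy
$$a_s=\nabla_x^*\int_s^{2s}Y_t\,dt,\qquad\nabla_xa_s=Y_s-Y_{2s}. \tag{4}$$

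**Lemma 7.** *For $t\in(0,1]$, the map $P_t\nabla f$ is $e$-Lipschitz. With $DY_t$ the Jacobian in $(x,p)$, we have*
$$Y_t\prec\sqrt d,\qquad\|DY_t\|_{\rm op}\prec t^{-1/2},\qquad AY_t\prec\sqrt{d/t}.$$

Let $\mathcal S=\{2^{-k}\eta:k\ge1\}\cap[\eta^{10},1]$. This set has $O(\log(1/\eta))$ elements.

**Lemma 8.** *There are a filter $\nu_*$ of order $N+1$ and moderate functions $B,E$ such that*
$$\Delta_1=\eta\sum_{s\in\mathcal S}a_s^{\nu_*}+B\circ\Phi-B+E.$$
*Here $E\prec\eta^{5/2}\sqrt d$, and each of $\Delta_1$, $B$ and $\eta a_s^{\nu_*}$ is $O_\prec(\eta^2\sqrt d)$.*

For $j\ne k$, define
$$R_{jk}=\frac{\partial x_k}{\partial x_j}-\frac1{(k-j)\eta}\frac{\partial x_k}{\partial p_j}.$$
This matrix vanishes for free motion.

**Lemma 9.** *For $|k-j|\eta\le4$, the Jacobian $\partial z_k/\partial z_j$ has operator norm $O(1)$, and it changes by $O(\eta)$ when either index changes by one.*

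*Moreover, let $1\le\lambda\le1/\eta$. Let $I,I'$ be integer intervals of length at most $\lambda$, with $\lambda\le|k-j|\le4\lambda$ on $I\times I'$. On this rectangle, in operator norm,*

- *$R_{jk}$ is at most $C(\lambda\eta)^2$;*
- *its first differences in $j$ or in $k$ are at most $C(\lambda\eta)^2/\lambda$;*
- *its mixed second difference is at most $C(\lambda\eta)^2/\lambda^2$.*

#### 4.3.3 The induction

Set
$$M=\lceil\eta^{-\gamma}\rceil,\qquad\theta_n=\eta^\gamma\sqrt{n\eta}.$$
For $n\le M^{N-2}$ we have
$$n\eta\le C\eta^{2\gamma},\qquad\eta^2\sqrt{nd}+n\eta\le C\theta_n,\qquad M\theta_n\le C\eta^\gamma. \tag{5}$$

**Proposition 10.** *For $0\le i\le N-2$ and $1\le n\le M^i$:*

*(I) $S_n(u,\nu)\prec_2\sqrt n$ for every regular $u\prec1$ and every filter $\nu$ of order $i$;*

*(II) $\eta S_n(a_s,\nu_*)\prec\theta_n$ for every $s\in\mathcal S$;*

*(III) $\Delta_n\prec\theta_n$.*

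Since $K\le M^{N-2}$ and $\theta_K\le\eta^{2\gamma}$, claim (III) proves Lemma 4.

*Proof.* For $i=0$, the claims follow from the invariance of $\bar\pi$ under $\varphi_t$ and from Lemma 8. Assume that they hold for some $i<N-2$, and let $n\le M^{i+1}$.

**Step 1: approximate stationarity.** Let $\mathbb P_j$ be the law of the trajectory under which $z_j\sim\bar\pi$. Volume preservation gives $d\mathbb P_j/d\mathbb P_0=e^{-\Delta_j}$.

Split $[0,M^{i+1}]$ into $M$ blocks of length $M^i$. Suppose that $|\Delta_k|$ first exceeds $1/2$ in some block. Then that block or an earlier one starts at an index $j$ with $|\Delta_j|\le1/2$, and contains an index $k'$ with $|\Delta_{k'}-\Delta_j|>1/(2M)$.

This last event has negligible $\mathbb P_j$-probability, by (III) and (5). Since $|\Delta_j|\le1/2$, it also has negligible $\mathbb P_0$-probability. Flipping the momentum gives the same conclusion backward in time.

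By shifting indices, $\mathbb P_0,\dots,\mathbb P_n$ have comparable densities outside an event that is negligible under all of them. By Lemma 9, gradients with respect to $z_0$ and $z_j$ are also comparable. Hence the relations $\prec$ and $\prec_2$ do not depend on which $\mathbb P_j$ is used.

Any interval $I\subset[0,n)$ splits into at most $M$ intervals of length at most $M^i$. For $u,\nu$ as in (I), the induction hypothesis and Cauchy–Schwarz give
$$\sum_{k\in I}u^\nu(z_k)\prec_2\sqrt{M|I|},\qquad\eta\sum_{k\in I}a_s^{\nu_*}(z_k)\prec\sqrt M\,\theta_{|I|},\qquad\Delta_k-\Delta_j\prec\sqrt M\,\theta_{|k-j|}. \tag{6}$$
The remaining steps remove the factor $\sqrt M$.

Let $w_j$ be $e^{-\Delta_j}$ truncated to $[1/e,e]$. For moderate $Y$,
$$\mathbb E_0[w_jY]=\mathbb E_j[Y]+\text{negligible}. \tag{7}$$
These weights have little effect on sums. If $\sum_{k\in I}y_k\prec b\sqrt{|I|}$ for all intervals $I\subset[0,n)$, then
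$$\sum_{k\in I}w_ky_k\prec b\sqrt{|I|},\qquad\sum_{k<n}(w_k-1)y_k\prec b\sqrt{n/M}. \tag{8}$$
The same implication holds with $\prec_2$ in both hypothesis and conclusion.

To prove (8), let $j=\min I$. Telescope $w_k-w_j$ by rounding $k-j$ down to multiples of $1,2,4,\dots$. At scale $\lambda$, the increment is constant on each of $O(|I|/\lambda)$ intervals of length at most $\lambda$. By (6), it is $O_\prec(\sqrt M\theta_\lambda)$. Summing over the logarithmically many scales gives
$$\sum_{k\in I}(w_k-w_j)y_k\prec\sqrt M\,\theta_{|I|}\,b\sqrt{|I|}.$$
Now use (5) and $w_0=1$.

**Step 2: proof of (I).** Let $u\prec1$ be regular, and let $\nu$ have order $i+1$. Since $\mathcal Lu$ is moderate, we can choose $\sigma=\eta^C$ with $u-P_\sigma u\prec\eta$. Then
$$u=P_{\eta^2}u+\int_\sigma^{\eta^2}(-s\mathcal LP_su)\,\frac{ds}s+O_\prec(\eta).$$
It suffices to prove (I) for each piece $v=P_{\eta^2}u$ or $v=-s\mathcal LP_su$.

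For each piece there are a number $r\in[\eta^C,\eta]$, a regular function $W$ and a filter $\nu'$ of order $i$ such that
$$v\prec1,\quad\nabla_xv\prec\frac1r,\quad W\prec r,\quad\nabla_x^*W\prec1,\quad v^\nu=(\nabla_x^*W)^{\nu'}+O_\prec(\eta). \tag{9}$$

- For $v=-s\mathcal LP_su$, take $r=\sqrt s$, $W=s\nabla_xP_su$ and $\nu'=\nu$. Then (9) follows from Lemma 6(b), writing $v=-sP_{s/2}\mathcal LP_{s/2}u$ to bound the gradient.
- For $v=P_{\eta^2}u$, take $r=\eta$, $\nu'=\nu^\flat$ and $W=\eta\int_0^1\nabla_xP_tAv\,dt$. Lemma 6 gives $Av\prec1/\eta$ and $\nabla_xP_tAv\prec\min\{1/(\eta\sqrt t),1/t\}$, so $W\prec\eta$. Also $\nabla_x^*W=\eta(Av-P_1Av)$ and $P_1Av\prec1$. Thus (3) gives (9).

Put
$$S=S_n(v,\nu),\qquad\widetilde S=\sum_{j<n}w_j(\nabla_x^*W)^{\nu'}(z_j).$$
By (6), (8) and (9), we have $S-\widetilde S\prec_2\sqrt n$.

Fix a weight $h$ and write $\mathcal N=\mathbb E_0[h+|\nabla h|]$. In the rest of this step, $\lesssim$ allows a factor $\eta^{-\iota}$ and a negligible additive term. Since $|S|^2\le2\langle S,\widetilde S\rangle+|S-\widetilde S|^2$, it suffices to show that
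$$\mathbb E_0\big[h\langle S,\widetilde S\rangle\big]\lesssim n\mathcal N. \tag{10}$$

Expand both sums and apply (7). The left side becomes a sum over $j,k$, and an integral against the two filters, of terms
$$\mathbb E_j\big[h\,\langle v(y'),\nabla_x^*W(y)\rangle\big].$$
Here $y$ and $y'$ are the images of $z_j$ and $z_k$ under the exact flow for times $O(\eta)$. The terms with $j=k$ contribute $\lesssim n\mathcal N$ in total.

For $j\ne k$, put $t=(k-j)\eta$. Under $\mathbb P_j$ the point $y$ has law $\bar\pi$, and it determines the trajectory. Integration by parts in $y$ gives
$$\mathbb E_j\big[h\langle v(y'),\nabla_x^*W(y)\rangle\big]=\frac1t\,\mathbb E_j\big[h\langle v(y'),\nabla_p^*W(y)\rangle\big]+\mathbb E_j\Big\langle\Big(\nabla_x-\frac1t\nabla_p\Big)\big(h\,v(y')\big),\,W(y)\Big\rangle. \tag{11}$$
The direction of differentiation is chosen so that, under free motion, the position at time $k$ would stay fixed.

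By Lemma 6(a), $\nabla_p^*W\prec r$ and $\nabla_pv\prec1$. Three contributions to (11) are therefore $\lesssim(r/|t|)\mathcal N\le\mathcal N/|k-j|$: the first term, the term containing $\nabla h$, and the term containing $(\nabla_pv)(y')$.

The remaining term contains $(\nabla_xv)(y')$. Since $\partial y'/\partial y=\partial z_k/\partial z_j+O(\eta)$, it equals
$$\mathbb E_j\big[h\,\langle(\nabla_xv)(y')R_{jk},W(y)\rangle\big]$$
up to another error $\lesssim\mathcal N/|k-j|$. These errors sum to $\lesssim n\mathcal N$.

Integrating against the filters and using (7) again, we are left with
$$\mathbb E_0\Big[h\sum_{j\ne k}\big\langle g_kR_{jk},\,\omega_j\big\rangle\Big],\qquad g_k=(\nabla_xv)^\nu(z_k),\quad\omega_j=w_jW^{\nu'}(z_j). \tag{12}$$

Use the dyadic Whitney decomposition to partition the pairs $j\ne k$ into rectangles as in Lemma 9. There are $O(n/\lambda)$ rectangles for each power of two $\lambda\le n$. On one rectangle, summation by parts in both indices bounds the double sum by
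$$\sum_{j,k}c_{jk}\,|G_k|\,|\Omega_j|.$$
Here $G_k$ and $\Omega_j$ are the partial sums of $g$ and $\omega$ along the two sides. By Lemma 9, the coefficients $c_{jk}\ge0$ can be taken deterministic, with sum at most $C(\lambda\eta)^2$.

We now apply (6) and (8) to the regular functions $r\nabla_xv$ and $W/r$. This gives
$$G_k\prec_2\sqrt{M\lambda}/r,\qquad\Omega_j\prec_2r\sqrt{M\lambda}.$$
By Cauchy–Schwarz, the rectangle contributes $\lesssim(\lambda\eta)^2M\lambda\,\mathcal N$ to (12). The total is $\lesssim(n\eta)^2Mn\,\mathcal N$, and $(n\eta)^2M\le C$ by (5). This proves (10), and hence (I).

**Step 3: a tail bound for the sums of $Y_t$.** We claim that
$$\eta S_n(Y_t,\nu_*)\prec\theta_n/\sqrt t\qquad\text{for }\eta^{10}\le t\le\eta. \tag{13}$$
Call the left side $Z$ and the right side $b$. By (3), Lemma 7, Step 2 and (5),
$$Z\prec_2\eta^2\sqrt{nd/t}\le Cb.$$
By Lemmas 7 and 9,
$$\|DZ\|_{\rm op}\prec n\eta/\sqrt t\le Cb.$$

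Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Put $b'=\eta^{-\iota}b$. For $k\ge1$, use the weight $h=\chi(|Z|/b'-k)$ in the definition of $\prec_2$. Outside an event of negligible probability, $h+|\nabla h|\le C\mathbf 1\{|Z|\ge kb'\}$. Therefore
$$\mathbb P\big(|Z|\ge(k+1)b'\big)\le C\eta^\iota\,\mathbb P\big(|Z|\ge kb'\big)+\text{negligible}. \tag{14}$$
Iterating up to $k=\lfloor\eta^{-\iota}\rfloor$ shows that $\mathbb P(|Z|\ge2\eta^{-2\iota}b)$ is negligible. This proves (13). By Step 1, the corresponding bound holds on every subinterval of $[0,n)$.

**Step 4: proof of (II).** Fix $s\in\mathcal S$. Now set
$$Z=\eta S_n(a_s,\nu_*),\qquad W=\int_s^{2s}Y_t\,dt,$$
so that $a_s=\nabla_x^*W$ and $W\prec s\sqrt d$. Since $ns\le1$, (5) gives
$$n\eta^2\sqrt d\le C\theta_n/\sqrt s. \tag{15}$$

We first bound the gradient of $Z$ with respect to $z_0$. By Lemma 7, $\nabla a_s\prec\sqrt d$. The exact flow over a time $O(\eta)$ has Jacobian $I+O(\eta)$. Hence
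$$\nabla Z=\eta\sum_{k<n}\Big(\frac{\partial z_k}{\partial z_0}\Big)^{\!\top}(\nabla a_s)^{\nu_*}(z_k)+O_\prec(n\eta^2\sqrt d).$$
The function $\nabla_pa_s=(P_s-P_{2s})\nabla f$ is $2e$-Lipschitz, and $\nu_*$ has total mass zero. So $(\nabla_pa_s)^{\nu_*}\prec\eta\sqrt d$. The partial sums of the position components are controlled by (4) and (13). Summation by parts, Lemma 9 and (15) give
$$\nabla Z\prec\theta_n/\sqrt s. \tag{16}$$

Next define the vector
$$V=\eta\sum_{j<n}w_j\int\frac{\partial z_0}{\partial y}\binom{W(y)}{0}\bigg|_{y=\varphi_{\eta t}z_j}\nu_*(dt).$$
Replacing $\partial z_0/\partial y$ by $\partial z_0/\partial z_j$ costs $O_\prec(n\eta^2s\sqrt d)$. By (13) and (8), the partial sums of $\eta w_jW^{\nu_*}(z_j)$ are $O_\prec(\theta_n\sqrt s)$. Summation by parts and (15) give
$$V\prec\theta_n\sqrt s. \tag{17}$$

By (6) and (8), $Z=\eta\sum_jw_ja_s^{\nu_*}(z_j)+O_\prec(\theta_n)$. Let $b'=\eta^{-\iota}\theta_n$ and $\psi(z)=\chi(z/b'-k)$. Apply (7) and integrate by parts in each $y$ to obtain
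$$\mathbb E_0[Z\psi(Z)]=\mathbb E_0\big[\psi'(Z)\langle\nabla Z,V\rangle\big]+\mathbb E_0\big[\psi(Z)\,O_\prec(\theta_n)\big]+\text{negligible}.$$
By (16) and (17), $\langle\nabla Z,V\rangle\prec\theta_n^2$. For $k\ge1$ it follows that
$$\mathbb P\big(Z\ge(k+1)b'\big)\le C\eta^{\iota/2}\,\mathbb P(Z\ge kb')+\text{negligible}.$$
Iterate as after (14), and repeat the argument for $-Z$. This proves (II).

**Step 5: proof of (III).** Sum the identity of Lemma 8 along the trajectory. By Step 1 and (II),
$$\Delta_n\prec\theta_n+\eta^2\sqrt d+n\eta^{5/2}\sqrt d\le C\theta_n .$$
This completes the induction. ∎

## 5. Discussion

From a warm start, multiple leapfrog steps lower the worst-case dimension exponent from $1/2$ to $1/3$. This gain requires neither convexity nor higher smoothness. A Hessian that is Lipschitz in operator norm does not lower the exponent further.

The two bounds differ by a factor $d^\gamma$ and logarithms, and the constants deteriorate as $\gamma\to0$ because the induction has about $1/\gamma$ stages. We do not know whether this factor can be replaced by a power of $\log d$. The linear dependence on $\kappa$ in Theorem 3 uses the fact that $K$ is fixed. The joint dependence on $\kappa$ and $d$ for random $K$ is not determined here.

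## Appendix A. Proofs of Lemmas 6–9

We use three standard facts about the Langevin semigroup when $\|\nabla^2f\|_{\rm op}\le1$ (Bakry, Gentil and Ledoux, 2014, Chapters 3–4). For $0<s\le1$ and vector-valued $u$,
$$|\nabla P_su|\le e^sP_s|\nabla u|,\qquad|\nabla P_su|^2\le\frac CsP_s|u|^2, \tag{18}$$
$$\nabla P_su=P_s\nabla u-\int_0^sP_{s-t}\big(\nabla^2f\,\nabla P_tu\big)\,dt. \tag{19}$$
The first follows from synchronous coupling, and the second is the reverse Poincaré inequality summed over components. The third is Duhamel's formula for the identity $\nabla\mathcal L=(\mathcal L-\nabla^2f)\nabla$.

### A.1 Proof of Lemma 6

Preservation of regularity is immediate except for $P_s$. Let $X_s$ be the Langevin diffusion started at $x$. Its first derivative in $x$ has operator norm at most $e$. By Gronwall's inequality, its higher derivatives are bounded pathwise by powers of $1/\eta$. Also $\|X_s-x\|_q\le C_q(|\nabla f(x)|+\sqrt d)$. The chain rule now shows that $P_su$ is regular.

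For a polynomial of degree $k$ in $p$, the operators $\nabla_p$ and $\nabla_p^*$ have Gaussian $L^2$ norm at most $\sqrt{k+1}$. Gaussian hypercontractivity gives $L^q$ bounds that are polynomial in $q$. Since $P_s$ is a contraction, (a) follows.

We next show that for $1<q<\infty$, with $q^*=\max\{q,q/(q-1)\}$,
$$\|\nabla_xP_su\|_q\le C\sqrt{q^*/s}\,\|u\|_q. \tag{20}$$
For $q\ge2$ this follows from (18). For $q<2$, put $u_t=P_tu$. Integration by parts and Hölder's inequality give
$$-\frac d{dt}\|u_t\|_q^q\ge q(q-1)\,\mathbb E\big[|u_t|^{q-2}|\nabla_xu_t|^2\big]\ge q(q-1)\|u\|_q^{q-2}\|\nabla_xu_t\|_q^2 .$$
Integrate over $[0,s]$ and use $\|\nabla_xu_s\|_q\le e\|\nabla_xu_t\|_q$ to obtain (20).

By (19), the same bound holds for $P_s\nabla_x$. By duality, it also holds for $P_s\nabla_x^*$ and $\nabla_x^*P_s$. Part (b) follows from these bounds, from (2), and from $\mathcal LP_s=-P_{s/2}\nabla_x^*\nabla_xP_{s/2}$.

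For (c), put $U=\nabla_pu$. By (a), both $U$ and $\nabla_xU$ are $O_\prec(b)$. By (2), it suffices to bound
$$\nabla_x^*U=\nabla_x^*P_1U-\int_0^1\nabla_x^*P_s\mathcal LU\,ds.$$
The first term is $O_\prec(b)$. The integrand equals $-(\nabla_x^*P_{s/2})(P_{s/2}\nabla_x^*)\nabla_xU$, so it is $O_\prec(b/s)$. It is also $O_\prec(\eta^{-C}/\sqrt s)$, because $\mathcal LU$ is moderate. Use the second bound for $s$ below a sufficiently high power of $\eta$, and the first bound elsewhere. ∎

### A.2 Proof of Lemma 7

Let $G_t=P_t\nabla f$. Applying (18) to each linear functional of $\nabla f$ shows that $G_t$ is $e$-Lipschitz. Since $Y_t=(DG_t)^\top p$, we get $|Y_t|\le e|p|$ and $\|\nabla_pY_t\|_{\rm op}\le e$.

For a unit vector $v$, formula (19) reads
$$\partial_vG_t=P_t(\nabla^2f\,v)-\int_0^tP_{t-r}\big(DG_r\,\nabla^2f\,v\big)\,dr.$$
The vector fields in parentheses are bounded by $e$. So (18) gives $|\nabla\partial_vG_t|^2\le C/t$ pointwise. Writing $B_j$ for the Hessian of the $j$th component of $G_t$, this says that $\|\sum_jB_j^2\|_{\rm op}\le C/t$.

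We have $\nabla_xY_t=\sum_jp_jB_j$. The matrix Gaussian inequality (Tropp, 2012) states that
$$\mathbb P\Big(\big\|\textstyle\sum_jp_jB_j\big\|_{\rm op}\ge y\Big)\le2d\exp\Big(-\dfrac{y^2}{2\|\sum_jB_j^2\|_{\rm op}}\Big).$$
Hence $\|DY_t\|_{\rm op}\prec t^{-1/2}$, and consequently $\nabla_xY_t\prec\sqrt{d/t}$. Lemma 6(c) gives the bound on $AY_t$. ∎

### A.3 Proof of Lemma 8

Write $U\equiv U'$ if $U-U'\prec\eta^{5/2}\sqrt d$. Terms of order $\eta^4\rho^2$ may then be dropped. Let $X_t$ be the position component of $\varphi_tz_0$, and put
$$D_t=\nabla f(X_t)-\nabla f(x_0),\qquad g(t)=f(X_{\eta t}).$$

For $t=O(\eta)$ we have $D_t=O(\eta\rho)$ and
$$\langle\nabla f(x_0),D_t\rangle=\int_0^t\langle\nabla^2f\,\nabla f,p\rangle\circ\varphi_r\,dr-\tfrac12|D_t|^2 .$$
Under $\bar\pi$ the momentum is Gaussian given the position, so the integrand is $O_\prec(\sqrt d)$. Thus
$$\eta^2\langle\nabla f(x_0),D_t\rangle\equiv0. \tag{21}$$

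For $1\le j\le N+1$, comparing the leapfrog recursion with the integrated equations of motion gives
$$x_j-X_{j\eta}=\eta^2\Big[\int_0^j(j-t)D_{\eta t}\,dt-\sum_{k=1}^{j-1}(j-k)D_{k\eta}\Big]+O(\eta^5\rho).$$
Likewise, $p_1$ differs from the exact momentum by $\eta\big[\int_0^1D_{\eta t}\,dt-\frac12D_\eta\big]+O(\eta^4\rho)$. Together with (21), these expansions yield
$$f(x_j)\equiv g(j),\qquad\eta a(z_1)\equiv g'(1),\qquad\eta^2\big(|\nabla f(x_1)|^2-|\nabla f(x_0)|^2\big)\equiv0 .$$

The definition of $\Phi$ gives the exact identity
$$\Delta_1=f(x_1)-f(x_0)-\frac\eta2\big(a(z_0)+a(z_1)\big)-\frac{\eta^2}8\big(|\nabla f(x_1)|^2-|\nabla f(x_0)|^2\big). \tag{22}$$
Hence $\Delta_1\equiv g(1)-g(0)-\frac12(g'(0)+g'(1))$, a functional that vanishes on affine $g$. Both $a$ and $\nabla_xa$ are $O_\prec(\sqrt d)$. So Lemma 6(c) gives $g''(t)=\eta^2(Aa)\circ\varphi_{\eta t}\prec\eta^2\sqrt d$, and therefore $\Delta_1\prec\eta^2\sqrt d$.

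By polynomial interpolation, choose $b_0,\dots,b_N$ such that
$$\sum_jb_j\big(q(j+1)-q(j)\big)=q'(0)$$
for all polynomials $q$ of degree at most $N+1$. In particular, $\sum_jb_j=1$ and $\sum_jjb_j=-\frac12$. Define
$$\nu_*=\sum_jb_j\mathbf 1_{[j,j+1]}(t)\,dt-\delta_0,\qquad B=f(x_0)-\frac\eta2a(z_0)-\sum_jb_jf(x_j).$$
The filter $\nu_*$ has order $N+1$. We have $B\equiv g(0)-\frac12g'(0)-\sum_jb_jg(j)$. This also vanishes on affine $g$, so $B\prec\eta^2\sqrt d$. By (22),
$$\Delta_1-(B\circ\Phi-B)\equiv\sum_jb_j\big(g(j+1)-g(j)\big)-g'(0)=\eta\,a^{\nu_*}.$$

Finally, let $\sigma=\min\mathcal S$, so that
$$a=(a-P_\sigma a)+\sum_{s\in\mathcal S}a_s+P_\eta a.$$
The first term is at most $C\sqrt\sigma\,\rho(\rho+\sqrt d)\prec\eta^2$, so its contribution can be placed in $E$.

For the last term, use $\nabla_xAu=A\nabla_xu-\nabla^2f\,\nabla_pu$. Lemmas 6 and 7 then give $A^2P_\eta a\prec\sqrt{d/\eta}$. Applying (3) twice yields $\eta(P_\eta a)^{\nu_*}\prec\eta^{5/2}\sqrt d$.

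The same lemmas give $Aa_s\prec\sqrt d$. So $\eta a_s^{\nu_*}\prec\eta^2\sqrt d$ by (3). ∎

### A.4 Proof of Lemma 9

The first assertion follows from $D\Phi^{\pm1}=I+O(\eta)$.

For the second, use the coordinates $(x,\lambda\eta p)$. In these coordinates,
$$D\Phi^{\pm1}=U^{\pm1}+O(\lambda\eta^2),\qquad U=\begin{pmatrix}I&I/\lambda\\0&I\end{pmatrix}.$$
Fix an index $l$ in the first interval. Multiplying $O(\lambda)$ such matrices gives
$$\frac{\partial z_k}{\partial z_l}=U^{k-l}+E_k,\qquad\frac{\partial z_l}{\partial z_j}=U^{l-j}+E_j'.$$
Here $E_k$ and $E_j'$ are $O((\lambda\eta)^2)$, with first differences $O((\lambda\eta)^2/\lambda)$. Moreover,
$$R_{jk}=\begin{pmatrix}I&0\end{pmatrix}\Big[(U^{k-l}+E_k)(U^{l-j}+E_j')-U^{k-j}\Big]\begin{pmatrix}I\\-\frac\lambda{k-j}I\end{pmatrix}.$$
The powers of $U$ and the scalar $\lambda/(k-j)$ are bounded, with first differences $O(1/\lambda)$. The mixed difference of that scalar is $O(1/\lambda^2)$. The product rule gives all three bounds. ∎

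## Appendix B. Proof of Lemma 5

Assume $\|g\|_\infty\le1$. Write $\|\cdot\|$ for the $L^2$ norm and put $\mathcal D=2\sqrt{\mathcal E(g)}+4\tau^6$. We approximate $g$ by a Lipschitz function, reduce the gradient of the approximation, and then apply the Poincaré inequality.

For a bounded Lipschitz weight $w(z_0)$, define $Q_w\phi(x_0)=\mathbb E_p[w\,\phi(x_K)]$. Gaussian integration by parts gives
$$\nabla Q_w\phi=\frac1T\mathbb E_p\big[p\,w\,\phi(x_K)\big]+\mathbb E_p\Big[\phi(x_K)\Big(\nabla_x-\frac1T\nabla_p\Big)w\Big]+\mathbb E_p\big[w\,R_{0K}^\top\nabla\phi(x_K)\big]. \tag{23}$$
By Lemma 9, $\|R_{0K}\|_{\rm op}\le CT^2$. We also use Bessel's inequality $|\mathbb E_p[pY]|^2\le\operatorname{Var}_pY$.

**Step 1: removing very high frequencies.** Let $\zeta$ be $2-\eta^2\rho$ truncated to $[0,1]$, and take $w=\alpha\,\zeta(z_0)\zeta(z_K)$. Then $|\nabla w|\le C\eta^{-2}\alpha$. Reversibility of the leapfrog map makes $Q_w$ self-adjoint in $L^2(\pi)$. Volume preservation gives $\mathbb E[\alpha\,\phi(x_K)^2]\le\|\phi\|^2$.

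Put $r=1-Q_w1$ and
$$\mathcal M\phi=Q_w\phi+\min\{r,1/8\}\,\phi.$$
The operator $\mathcal M$ is self-adjoint and sub-Markov, hence a contraction. Equation (23) gives an inequality of Doeblin–Fortet type:
$$\|\nabla\mathcal M\phi\|\le C\eta^{-3}\|\phi\|+\tfrac14\|\nabla\phi\|.$$
It extends by density to $H^1(\pi)$. Iterating $n$ times, with $\xi=C\eta^{-3}/\tau$, we obtain
$$\|\nabla\mathcal M^n\phi\|\le\tau\big(\xi\|\phi\|+\|\nabla\phi\|\big).$$

Let $\Pi_0$ be the spectral projection of $\sqrt{-\mathcal L}$ onto $[0,\xi]$. For $i\ge1$, let $\Pi_i$ be the projection onto $(2^{i-1}\xi,2^i\xi]$. The last display gives $\|\Pi_i\mathcal M^n\Pi_j\|\le4\tau2^{j-i}$ for $i\ge1$ and $j\ge0$. Self-adjointness improves this to $4\tau2^{-|i-j|}$. Schur's test then yields
$$\|(I-\Pi_0)\mathcal M^n\|\le12\tau.$$

Since $r\le1/16+\mathbb P(\mathcal G^c\mid x_0)$, we have $\pi(r>1/8)\le16\tau^{12}$. Hence $\|g-\mathcal Mg\|\le\mathcal D$, and so
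$$\|(I-\Pi_0)g\|\le n\mathcal D+12\tau.$$
Set $\phi_0=P_{\tau/\xi^2}\,g$. By the spectral theorem, (18) and $\tau\le\eta$,
$$\|g-\phi_0\|\le n\mathcal D+13\tau,\qquad\|\phi_0\|_\infty\le1,\qquad\|\nabla\phi_0\|_\infty\le\tau^{-5}.$$

**Step 2: reducing the gradient.** Define $\phi_{k+1}=Q_1\phi_k$. By (23),
$$|\nabla\phi_{k+1}|\le T^{-1}\big(\operatorname{Var}_p\phi_k(x_K)\big)^{1/2}+CT^2Q_1|\nabla\phi_k|. \tag{24}$$
In particular, the two sup-norm bounds above hold for every $\phi_k$. For any bounded $\psi$, splitting over $\mathcal G$ and its complement gives
$$\|\psi(x_K)\|_{L^2(\bar\pi)}\le e^{1/n}\|\psi\|+\tau^6\|\psi\|_\infty. \tag{25}$$

Put $e_k=\|\phi_k(x_K)-g(x_0)\|_{L^2(\bar\pi)}$. Since $\alpha\ge1/2$ on $\mathcal G$, inequality (25) gives
$$\|\phi_{k+1}-g\|\le e_k\le e^{1/n}\|\phi_k-g\|+3\mathcal D.$$
Thus $e_k\le C(n\mathcal D+\tau)$ for $k\le6n$. By (24) and (25),
$$\|\nabla\phi_{k+1}\|\le e_k/T+\tfrac14\|\nabla\phi_k\|+\tau .$$
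As $4^{-6n}\tau^{-5}=\tau$, we conclude that $\|\nabla\phi_{6n}\|\le C(n\mathcal D+\tau)/T$. Finally,
$$\sqrt{\operatorname{Var}_\pi g}\le\|g-\phi_{6n}\|+\sqrt\kappa\,\|\nabla\phi_{6n}\|\le\frac{C\sqrt\kappa}T\big(n\sqrt{\mathcal E(g)}+\tau\big).$$
This proves the lemma. ∎

## Appendix C. Proof of Theorem 3

The Gaussian cases below follow the Chebyshev analysis of Lee, Shen and Tian (2021). Oscillatory perturbations were used for MALA lower bounds there and by Chewi et al. (2021). We spread the oscillation over exponentially many directions, which keeps the third derivative small in operator norm.

Set $L=1$, $T=K\eta$ and $\Lambda=\log(\kappa d)$. We always start from $\pi$ conditioned on a set of measure $1/2$. Such a start has $\tau_{\rm TV}\ge1$, so we may assume $K\le\kappa d$. It also has $\tau_{\rm TV}\ge1/(8\bar\alpha)$, where $\bar\alpha=\mathbb E_{\bar\pi}\alpha$. The theorem therefore holds whenever $\bar\alpha\le e^{-\Lambda}$.

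For one coordinate with potential $\lambda x^2/2$,
$$x_K=\mathsf T_K(1-\lambda\eta^2/2)\,x_0+\eta\,\mathsf U_{K-1}(1-\lambda\eta^2/2)\,p_0, \tag{26}$$
where $\mathsf T$ and $\mathsf U$ are the Chebyshev polynomials.

In the variables $z=(\sqrt\lambda x,p)$, the $K$-step map is a matrix $J$ of determinant one. For independent $z\sim N(0,I_2)$ and $\zeta\sim N(0,\Sigma)$, Gaussian integration gives
$$\mathbb E\,e^{-(|Jz+\zeta|^2-|z|^2)/4}=\frac2{\sqrt{\det(I+JJ^\top+\Sigma/2)}}\le\frac2{\sqrt{2+|J|^2+\operatorname{tr}\Sigma/2}}. \tag{27}$$
Note that $|J|^2\ge2$.

**Case 1: $\eta\ge4$.** Take the standard Gaussian target. By (26), $|J|^2\ge16$. Hence (27) gives $\bar\alpha\le\mathbb Ee^{-\Delta_K/2}\le2^{-d}$.

**Case 2: $\eta<4$ and $T>16$.** As $j$ runs from $0$ to $K$, the numbers $(2/\eta)\sin(j\pi/2K)$ increase from $0$ to more than $1/2$, in steps smaller than $1/4$. So one of them, with $0<j<K$, lies in $[1/4,1/2]$. Let $\lambda$ be its square and take $f=\lambda|x|^2/2$. Then (26) gives $x_K=\pm x_0$, and a chain started in a centered ball of measure $1/2$ never leaves it.

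**Case 3: $T\le16$ and $K\eta^4d\le C_1\Lambda^3$.** The constant $C_1$ is fixed in Case 4. Take $f=|x|^2/(2\kappa)$.

By (26), the stationary mean squared jump of the first coordinate is at most $CT^2$. By reversibility, its mean squared displacement after $n$ iterations is at most $CnT^2$. Start from the half-space where that coordinate is positive. The probability of being outside it at time $n$ is at most
$$2\big[\mathbb P(0\le N(0,1)\le0.1)+100\,CnT^2/\kappa\big],$$
which is below $1/4$ for $n\le c\kappa/T^2$. So $K\tau_{\rm TV}\ge c\kappa/(T\eta)$. This suffices, because $(T\eta)^3=T^2K\eta^4\le256\,C_1\Lambda^3/d$.

**Case 4: $T\le16$ and $K\eta^4d>C_1\Lambda^3$.** For a small constant $c_0$ and a large constant $C_0$, put
$$\lambda=\frac1{256},\qquad r^2=\frac{\eta^2d}{C_0\Lambda},\qquad\sigma=\min\Big\{1,\frac{c_0r^2}{\sqrt{d\Lambda}}\Big\},\qquad C_1=\frac{C_0^2}{c_0^2}.$$
Then $K\sigma^2\ge1$. Also $\eta\ge\Lambda d^{-1/3}$, so $r\ge1$ for large $d$.

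Let $f=\lambda|x|^2/2+g$, where
$$g(x)=\sigma2^{-d/2}\sum_{s\in\{\pm1\}^d}\Big(\xi_s\cos\frac{\langle s,x\rangle}r+\xi_s'\sin\frac{\langle s,x\rangle}r\Big)$$
has independent standard Gaussian coefficients. The covariance of this field is $\sigma^2\prod_i\cos((x_i-y_i)/r)$.

*Regularity.* For $j=2,3$ and unit vectors $v$, consider the Gaussian process $r^j\partial_v^jg(x)/\sigma$. By Khintchine's inequality, it has bounded variance and $L^2$ increments at most $C(|x-x'|/r+|v-v'|)$. It is periodic in $x$, so its $\varepsilon$-covering numbers are at most $(Cd/\varepsilon)^{2d}$. Dudley's entropy bound gives
$$\mathbb E\sup_{x,v}|\partial_v^jg(x)|\le C\sigma r^{-j}\sqrt{d\log d}\le Cc_0.$$
For $c_0$ small, with probability at least $0.9$, we have $\|\nabla^2g\|_{\rm op}\le1/512$ and $\nabla^2g$ is $1$-Lipschitz. On this event $f$ satisfies (B).

*An independent-force model.* Draw $z_0$, independently of $g$, from the Gaussian phase-space measure that corresponds to $g=0$. The trajectory and its acceptance probability depend on the field only through
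$$V_k=\sigma^{-1}\big(g(x_k),\,r\nabla g(x_k)\big),\qquad0\le k\le K.$$
Let $\mathbb P'$ be the model in which these vectors are replaced by independent standard Gaussians.

Under $\mathbb P'$, the coordinates evolve independently, and each ends at a point $Jz+\zeta$ as in (27). The unperturbed steps preserve $p^2+\lambda(1-\lambda\eta^2/4)x^2$, and $\lambda\eta^2\le1$. The independent kicks therefore give
$$\operatorname{tr}\Sigma\ge cK\eta^2\sigma^2/r^2\ge cC_0\Lambda/d.$$
Apply (27) to the quadratic part of $\Delta_K$. Using $\alpha\le e^{-\Delta_K/4}$, Cauchy–Schwarz and $\sigma\le1$, we obtain $\mathbb E'\alpha\le Ce^{-cC_0\Lambda}$ whenever $d\ge C_0\Lambda$.

*Comparison with the true field.* Write $1-\lambda\eta^2/2=\cos\vartheta$, so that $K\vartheta\le\pi/3$. For $j\ne k$, the coefficient of $p_0$ in $x_j-x_k$ is
$$\eta\,\frac{\sin j\vartheta-\sin k\vartheta}{\sin\vartheta},$$
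which has absolute value at least $\eta/2$. Under $\mathbb P'$, the coordinates of $x_j-x_k$ are thus independent centered Gaussians with variance at least $\eta^2/4$. Each such coordinate $\delta$ satisfies
$$\mathbb E'\cos^2(\delta/r)\le e^{-cC_0\Lambda/d}.$$

Let $\mathsf C$ be the covariance matrix of the normalized field values and gradients at the points $x_0,\dots,x_K$, regarded as fixed. Its diagonal blocks are identities. Every other entry is bounded by a product of at least $d-2$ factors $|\cos(\delta/r)|$. Since $K\le e^\Lambda$, for $C_0$ large we get
$$\mathbb E'|\mathsf C-I|^2\le e^{-cC_0\Lambda}.$$

Each $x_k$ is determined by $z_0,V_0,\dots,V_{k-1}$. By sequential Gaussian conditioning, wherever $\mathsf C$ is invertible, the true law of $V=(V_0,\dots,V_K)$ given $z_0$ has density
$$\det(\mathsf C)^{-1/2}\exp\big(-\tfrac12V^\top(\mathsf C^{-1}-I)V\big)$$
with respect to $\mathbb P'$. We have $\mathbb E'|V|^2=(K+1)(d+1)\le4e^{2\Lambda}$. By Markov's inequality, this density is at least $1-e^{-cC_0\Lambda}$ outside an event of $\mathbb P'$-probability $e^{-cC_0\Lambda}$. The two laws are therefore within $2e^{-cC_0\Lambda}$ in total variation, and $\mathbb E_{g,z_0}\alpha\le Ce^{-cC_0\Lambda}$.

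*Choosing the target.* For a fixed field,
$$\bar\alpha=\frac{\mathbb E_{z_0}[e^{-g(x_0)}\alpha]}{\mathbb E_{z_0}[e^{-g(x_0)}]}.$$
By Cauchy–Schwarz and Markov's inequality, the numerator is at most $Ce^{-cC_0\Lambda}$ with probability at least $0.9$. By Jensen's inequality and the symmetry of $g$, the denominator is at least one with probability at least $1/2$. For $C_0$ large, some realization therefore satisfies both (B) and $\bar\alpha\le e^{-\Lambda}$. ∎
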